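\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Ariadne: A Unique Equilibrium at Near-Minimum Budget\\ for Truth Discovery in Mobile Crowd Sensing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mobile crowd sensing (MCS) platforms buy measurements from workers whose ability and effort they cannot observe, on tasks whose true values they never learn. Jin, Su and Nahrstedt showed that their Theseus mechanism has a Bayesian Nash equilibrium in which exactly the workers above a chosen ability take part, each at maximum effort. They left its uniqueness open. We show that uniqueness can fail, and we propose a mechanism for the same model, named Ariadne, under which this behavior is the only one that survives two rounds of strict dominance. With at least three workers and two tasks, Ariadne's budget can be arbitrarily close to the expected sensing cost, which no mechanism can undercut. If costs are positive and the crowd is large enough, its payments can also be made nonnegative and bounded, with an excess over cost that is exponentially small in the number $M$ of tasks. For linear costs the excess $e^{-\Theta(M)}$ is optimal, even for a platform that sees the ground truth and asks only for one good equilibrium. We also determine the optimal budget when costs are private, and we give a condition under which the resulting aggregation error is asymptotically optimal.
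\end{abstract}

\section{Introduction}

Phones and wearable devices let a platform measure air quality, noise or traffic by hiring the people who carry them. The readings that such a mobile crowd sensing (MCS) system collects vary in quality. \emph{Truth discovery} algorithms therefore estimate each worker's reliability and weight her data accordingly. Weighting cannot repair a data set in which few readings were taken with care, so the platform also needs payments that attract able workers and make effort worthwhile.

Jin, Su and Nahrstedt \cite{JSN} designed the Theseus mechanism for this purpose. In their model, each worker privately knows the smallest noise level she can achieve. Theseus pays her a constant minus a multiple of her squared distance from a random peer. Their main theorem \cite[Theorem 1]{JSN} exhibits a \emph{Bayesian Nash equilibrium} (BNE) in which a worker participates exactly when her smallest noise level is at most a threshold, and then exerts maximum effort. Their Theorem 6 is a version with two thresholds for private costs.

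Three difficulties remain. First, the theorem describes one equilibrium, and its authors leave open whether there are others. Second, Theseus overpays able workers by an amount that does not shrink as tasks are added. Third, its payments are unbounded below, although the model \cite[Definition 1]{JSN} calls for nonnegative payments. The difficulties interact. A worker is judged against peers who select themselves, and truncating her payment or removing her surplus can make her incentives depend on who those peers are.

We resolve all three with a mechanism named Ariadne. Its main ingredient is a bounded payment whose mean approximates a prescribed function of the worker's own noise level to exponential accuracy. At the threshold the mean is \emph{exactly} the prescribed value, whatever the peers' noise levels are. Our contributions are as follows.
\begin{itemize}
\item \textbf{Uniqueness.} Theseus can have several equilibria, for every number of workers (Theorem \ref{th:theseus}). Under Ariadne, two rounds of strict dominance leave only the intended behavior (Theorem \ref{th:main}).
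\item \textbf{Optimal budget.} With two or more tasks, every budget above the expected sensing cost suffices. For positive costs and a large enough crowd, $O(\log(1/\eps))$ tasks give nonnegative bounded payments with surplus $O(\eps)$ per worker (Theorem \ref{th:budget}). For linear costs, nonnegative payments require $\Omega(\log(1/\eps))$ tasks (Theorem \ref{th:lower}).
\item \textbf{Private costs.} The two-threshold behavior holds in every equilibrium, and we find the exact infimum of the budgets that support it (Theorem \ref{th:incomplete} and Corollary \ref{cor:incomplete}).
\item \textbf{Accuracy.} When accurate workers supply precision most cheaply, no mechanism and aggregation rule with asymptotically the same budget has asymptotically smaller error (Theorem \ref{th:accuracy}).
\end{itemize}

\section{Related Work}

Theseus \cite{JSN} is the closest work. It has a journal version \cite{JHSNW}; our theorem numbers refer to \cite{JSN}. It builds on peer prediction \cite{MRZ}, where negative payments have been used to make workers select themselves by quality \cite{WBKP}, and tournaments to elicit effort with nonnegative payments \cite{ZS}.

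A second line of work buys data for statistical estimation. Cai, Daskalakis and Papadimitriou \cite{CDP} obtain dominant effort choices and leave workers no surplus. Their platform knows each worker's effort--variance function and chooses the participants, and its payments are unbounded below. Luo et al.\ \cite{LSHW} allow private costs, but pay after observing the truth. Gong and Shroff \cite{GS} ask workers to report their private qualities. Hu, Wainwright and Bates \cite{HWB} procure data of private, exogenous quality in an approximate equilibrium. Ichihashi, Li and Zou \cite{ILZ} implement binary effort by iterated dominance, using the allocation of tasks among peers. We know of no earlier mechanism that uniquely implements both entry and effort for privately known abilities, without ground truth and with vanishing surplus.

Several of our tools are borrowed. Products of differences among three instruments go back to Grubbs \cite{Grubbs}. Healy \cite{Healy} used artificial randomness to obtain exact tests for a variance component, and adding and subtracting Gaussian noise is the device behind data fission \cite{LDWR}. Bias reduction by Taylor expansion and sample splitting is standard \cite{JH,KL}. Fair bets serve as screening contracts in \cite{BJSS}. Recovering a payment schedule in expectation from a noisy observation is a theme of \cite{CGR}. What we add is a bounded payment that is exact at one point and exponentially accurate elsewhere despite unknown peer variances, the dominance argument that uses it, and the matching lower bound.

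\section{Preliminaries}

This section recalls the model of \cite{JSN} and states our objectives.

\subsection{System Overview}

There are $S\ge3$ workers and $M$ tasks. The platform announces a payment mechanism. The workers then decide simultaneously whether to participate and how carefully to sense. Each member $s$ of the set $\mathcal S'$ of participants chooses one noise level $\delta_s$ and submits her measurements $x^s=(x^s_1,\dots,x^s_M)$. Given these choices, the errors $x^s_m-x^{\rm truth}_m\sim N(0,\delta_s^2)$ are independent across workers and tasks. The ground truth is unknown to everyone.

\subsection{Truth Discovery}

The platform estimates the ground truth by a weighted average
\begin{equation}\label{eq:agg}
x_m^*=\frac{\sum_{s\in\mathcal S'}w_sx_m^s}{\sum_{s\in\mathcal S'}w_s},
\end{equation}
with weights computed from the data. The \emph{error probability at level $\alpha$} is the probability that $\frac1M\sum_m|x_m^*-x_m^{\rm truth}|\ge\alpha$. Our payments do not depend on the weights, so any truth discovery algorithm may be used.

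\subsection{Game Theoretic Model}

Worker $s$ privately knows her smallest feasible noise level $t_s$, written $\underline\delta_s$ in \cite{JSN}. The $t_s$ are i.i.d.\ with a continuous distribution function $F$ on $[d,\overline\delta]$, where $d>0$ and $F(d)=0$. She either drops out, written $\bot$, or chooses $\delta_s\in[t_s,D_s]$, where $\overline\delta\le D_s\le D$. Put $I=[d,D]$.

A \emph{payment mechanism} maps the collected data, possibly at random, to payments $p_s$. A participant's utility is $p_s-C_s(\delta_s)$, and dropping out gives zero. Feasible actions have nonnegative cost. There are two scenarios.
\begin{itemize}
\item With \emph{complete information}, the platform knows each $C_s$, but not $t_s$. We allow any real-analytic $C_s$ with $C_s'<0$ on $I$. This includes the linear costs of \cite{JSN}, namely $C_s(\delta)=c_{s,2}-c_{s,1}\delta$ with $c_{s,1},c_{s,2}>0$.
\item With \emph{incomplete information}, costs are linear, and $(c_{s,1},c_{s,2})\in[\underline c_1,\overline c_1]\times[\underline c_2,\overline c_2]$ is also part of the private type. Types are independent across workers. The platform need not know the distribution of the costs.
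\end{itemize}

\subsection{Design Objectives}

A BNE is a profile of possibly mixed strategies in which every type plays a best response. Since $\bot$ is always available, every BNE is \emph{individually rational}. A mechanism is \emph{budget feasible} for $B$ if its expected total payment at equilibrium is at most $B$. We ask for more than the existence of a good BNE.

\begin{definition}[Forced Behavior]
In one round of deletion, an action of a type is removed if some lottery over her feasible actions gives strictly higher expected utility against every remaining strategy profile of the others. A behavior is \emph{forced} if two rounds remove every action that violates it.
\end{definition}

A deleted action is never a best response to surviving strategies. A forced behavior therefore occurs in every BNE.

\section{Mathematical Formulation}

Every threshold $\Delta$ below satisfies $F(\Delta)>0$ and $\Delta<\min_sD_s$. With complete information, the target behavior is that of \cite[Theorem 1]{JSN}:
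\begin{equation}\label{eq:target}
\delta_s=t_s\ \text{ if }t_s<\Delta,\qquad \delta_s=\bot\ \text{ if }t_s>\Delta.
\end{equation}
With incomplete information and thresholds $\Delta_l<\Delta_h$, the target is
\begin{equation}\label{eq:target2}
\delta_s=t_s\ \text{ if }t_s\le\Delta_l,\qquad
\delta_s\in\{t_s,\bot\}\ \text{ if }\Delta_l<t_s\le\Delta_h,\qquad
\delta_s=\bot\ \text{ if }t_s>\Delta_h.
\end{equation}
The design problem is to force the target with as small a budget as possible.

Fix any mechanism and the strategies of the workers other than $s$. Since types are independent, her expected payment at noise level $\delta$ does not depend on her type. It equals
\begin{equation}\label{eq:rep}
G(\delta)=(2\pi\delta^2)^{-M/2}\int_{\mathbb R^M}w(\xi)\,e^{-|\xi|^2/(2\delta^2)}\,d\xi,
\end{equation}
where $w(\xi)$ is her expected payment given her error vector $\xi$. This remains true if payments may depend on the ground truth.

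Write $\underline C(\delta)=\underline c_2-\overline c_1\delta$ and $\overline C(\delta)=\overline c_2-\underline c_1\delta$ for the lowest and highest possible private costs.

\begin{lemma}\label{lem:bench}
At a BNE satisfying \eqref{eq:target} or \eqref{eq:target2}, the expected total payment of any mechanism is at least, respectively,
\[
B_c^*=\sum_{s=1}^S\int_d^\Delta C_s(t)\,dF(t)
\qquad\text{or}\qquad
B_{ic}^*=S\int_d^{\Delta_l}\big(\overline C(\Delta_l)+\overline c_1(\Delta_l-t)\big)\,dF(t).
\]
\end{lemma}
\begin{proof}
The first bound is individual rationality. For the second, the type with ability $\Delta_l$ and cost $\overline C$ participates, so $G(\Delta_l)\ge\overline C(\Delta_l)$. A type with ability $t\le\Delta_l$ and slope $\overline c_1$ weakly prefers $t$ to $\Delta_l$, so $G(t)\ge G(\Delta_l)+\overline c_1(\Delta_l-t)$. Participants with $t>\Delta_l$ have nonnegative expected payments by individual rationality.
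\end{proof}

\section{Proposed Payment Mechanism}

A \emph{score} is a possibly randomized function of the differences $x^s-x^r$ and $x^s-x^{r'}$ between a worker $s$ and two reference workers. We write $G_\nu(\delta)$ for its mean when $\delta_s=\delta$ and $(\delta_r,\delta_{r'})=\nu$.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Algorithm 1 (Ariadne).} The parameters are a score $\phi_s$ and a flat payment $p_s^0$ for each worker.
\begin{enumerate}
\item Workers who drop out receive $0$.
\item If $|\mathcal S'|\le2$, each participant $s$ receives $p^0_s$.
\item Otherwise, for each participant $s$, draw distinct $r,r'\in\mathcal S'\setminus\{s\}$ uniformly at random and pay $\phi_s(x^s-x^r,x^s-x^{r'})$.
\end{enumerate}}}
\medskip

The rest of this section constructs the scores. Let $\|u\|_{C^2}$ be the largest of the suprema of $|u|$, $|u'|$ and $|u''|$ on $I$.

\begin{definition}[Anchored Score]
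A score is a \emph{$(g,\Delta,\eta)$-score} if, for every $\nu\in I^2$,
\[
G_\nu(\Delta)=g(\Delta)\qquad\text{and}\qquad\|G_\nu-g\|_{C^2}\le\eta.
\]
\end{definition}

If payments of either sign are allowed, as in Theseus, two tasks are enough.

\begin{lemma}\label{lem:signed}
Let $M\ge2$. For every real polynomial $P$, some score has $G_\nu(\delta)=P(\delta^2)$ for all $\nu$. Hence a $(g,\Delta,\eta)$-score exists for all $g\in C^2(I)$, $\Delta\in I$ and $\eta>0$.
\end{lemma}
\begin{proof}
Regard worker $j$'s errors on the first two tasks as one complex number $\zeta_j$. The platform observes $z=\zeta_s-\zeta_r$ and $z'=\zeta_s-\zeta_{r'}$. By rotation invariance, $\E\zeta_j^k=0$ for $k\ge1$. The binomial theorem and independence give
\[
\E\big[(z\overline{z'})^k\big]=\E|\zeta_s|^{2k}=2^kk!\,\delta^{2k}.
\]
Linear combinations of the real parts prove the first claim. For the second, approximate $v\mapsto g(\sqrt v)$ and its first two derivatives uniformly by a polynomial and its derivatives. Then adjust the constant term to obtain equality at $v=\Delta^2$.
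\end{proof}

Truncating this score would destroy the equality at $\Delta$. To obtain a bounded score, the platform draws its own independent standard normal variables $Z_m$ and forms
\begin{equation}\label{eq:Y}
Y_m=(x_m^s-x_m^r-\Delta Z_m)\,(x_m^s-x_m^{r'}+\Delta Z_m).
\end{equation}
The two factors are centered and jointly Gaussian, with variances at most $3D^2$ and covariance
\[
\mu=\E Y_m=\delta^2-\Delta^2.
\]
When $\delta=\Delta$ the factors are independent, so \emph{$Y_m$ is symmetric about zero for every $\nu$}. Any bet that is an odd function of $Y_m$ is then exactly fair, and it stays fair when clipped symmetrically.

\begin{lemma}\label{lem:bounded}
Let $g$ be real-analytic on $I$ with $0<g<H$, and let $\Delta\in I$. There is a constant $K$ such that, for every $M$, some $(g,\Delta,Ke^{-M/K})$-score takes values in $[0,H]$.
\end{lemma}
\begin{proof}
We may assume that $M$ is large, since otherwise the constant score $g(\Delta)$ works. In this proof, constants depend only on $g$, $H$, $\Delta$ and $I$.

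\emph{Constants.} On $\mathcal I=[d^2-\Delta^2,D^2-\Delta^2]$ define
\[
\psi(\mu)=\frac{g(\sqrt{\Delta^2+\mu})-g(\Delta)}{\mu},
\qquad\text{so that}\qquad g(\delta)=g(\Delta)+\mu\psi(\mu).
\]
The singularity at $0$ is removable. Choose $R,\Psi>0$ such that $\psi$ is holomorphic and bounded by $\Psi$ on the closed complex $R$-neighborhood of $\mathcal I$. Cauchy's estimate gives $|\psi^{(k)}|/k!\le\Psi R^{-k}$ on $\mathcal I$. Put $\gamma=\min_I\min\{g,H-g\}$, and choose $0<\rho\le R/4$ with
\begin{equation}\label{eq:rho}
2\Psi\rho+6\Psi D^2\rho/R\le\gamma/4.
\end{equation}
The $Y_m$ are i.i.d.\ products of Gaussians of bounded variance, so they are subexponential uniformly in $(\delta,\nu)$. Let $\sigma^2$ bound their variance. By the Chernoff bound and Doob's maximal inequality, there is $\kappa>0$ such that, for every $m$ and every fixed choice of signs,
\begin{equation}\label{eq:chernoff}
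\Pr\Big(\max_{j\le m}\sum_{i\le j}\pm(Y_i-\mu)>\rho m\Big)\le e^{-\kappa m}.
\end{equation}
Fix an integer $\ell\ge\max\{\sigma^2/\rho^2,\,4\ln2/\kappa\}$. Put $n=\lfloor M/3\rfloor$ and $N=\lfloor n/\ell\rfloor$.

\emph{Construction.} We use three consecutive blocks of $n$ tasks.
\begin{enumerate}
\item Let $\hat\mu$ be the average of the $Y_m$ in the first block, projected onto $\mathcal I$.
\item For each $1\le k\le N$, take $k$ disjoint groups of $\lfloor n/k\rfloor$ tasks in the second block. Let $\bar Y_{k,1},\dots,\bar Y_{k,k}$ be the group averages. Define
\[
\Pi_0=1,\qquad \Pi_k=\prod_{i=1}^k(\bar Y_{k,i}-\hat\mu),\qquad
\hat\psi=\sum_{k=0}^N\frac{\psi^{(k)}(\hat\mu)}{k!}\,\Pi_k.
\]
\item Set $W_0=g(\Delta)$. For $j=1,\dots,n$, let $W_j-W_{j-1}$ be $\hat\psi Y_{2n+j}/n$ clipped to $[-a_j,a_j]$, where $a_j=\min\{W_{j-1},H-W_{j-1}\}$. The score is $W_n$.
\end{enumerate}
All $W_j$ lie in $[0,H]$. Given the past, each increment is an odd function of $Y_{2n+j}$. At $\delta=\Delta$ it has conditional mean zero, so $G_\nu(\Delta)=g(\Delta)$.

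\emph{Moments of $\hat\psi$.} Fix any $(\delta,\nu)$. By \eqref{eq:chernoff}, $|\hat\mu-\mu|\le\rho$ except with probability $2e^{-\kappa n}$. Condition on a first block with this property. Each group has at least $\ell$ tasks, so independence of the groups gives
\[
\E\Pi_k=(\mu-\hat\mu)^k,\qquad \E\Pi_k^2\le(\rho^2+\sigma^2/\ell)^k\le(2\rho)^{2k}.
\]
Summing geometric series, we obtain
\begin{equation}\label{eq:mom}
|\E\hat\psi-\psi(\mu)|\le\Psi4^{-N},\qquad \|\hat\psi\|_{L^2}\le2\Psi.
\end{equation}

\emph{Clipping is rare.} Let $\mathcal E$ be the event that
\[
\frac1k\sum_{i=1}^k|\bar Y_{k,i}-\mu|\le\rho\quad(1\le k\le N)
\qquad\text{and}\qquad
\max_{j\le n}\Big|\sum_{i\le j}(Y_{2n+i}-\mu)\Big|\le\rho n.
\]
For each $k$ the groups cover at least $n/2$ tasks. A union bound in \eqref{eq:chernoff} over the $2^k$ choices of group signs gives
\[
\Pr(\mathcal E^c)\le2^{N+1}e^{-\kappa n/2}+2e^{-\kappa n}\le4e^{-\kappa n/4}.
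\]
On $\mathcal E$, the inequality of arithmetic and geometric means gives $|\Pi_k|\le(2\rho)^k$. Hence $|\hat\psi|\le2\Psi$, and
\[
|\hat\psi-\psi(\mu)|\le|\hat\psi-\psi(\hat\mu)|+|\psi(\hat\mu)-\psi(\mu)|\le4\Psi\rho/R+2\Psi\rho/R.
\]
Consider the unclipped path $V_j=g(\Delta)+\frac{\hat\psi}{n}\sum_{i\le j}Y_{2n+i}$. By \eqref{eq:rho} and $|\mu|\le D^2$, on $\mathcal E$ it stays within $\gamma/4$ of
\[
(1-j/n)\,g(\Delta)+(j/n)\,g(\delta)\in[\gamma,H-\gamma].
\]
Thus $V_j\in[3\gamma/4,H-3\gamma/4]$. Its steps have size at most $\gamma/2+H/n$, which is at most $3\gamma/4$ for large $n$. By induction no step is clipped, so $W_n=V_n$ on $\mathcal E$.

\emph{Bias.} The third block is independent of $\hat\psi$. Therefore $\E V_n=g(\Delta)+\mu\E\hat\psi$ and $\|V_n\|_{L^2}\le H+2\Psi(D^2+\sigma)$. By \eqref{eq:mom} and the Cauchy--Schwarz inequality,
\[
|\E W_n-g(\delta)|\le D^2\Psi4^{-N}+(H+\|V_n\|_{L^2})\Pr(\mathcal E^c)^{1/2}.
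\]
Removing the conditioning adds at most $2He^{-\kappa n}$. So $\|G_\nu-g\|_\infty\le K_1e^{-M/K_1}$ for some $K_1$, uniformly in $\nu$.

\emph{Derivatives.} The function $G_\nu$ has the form \eqref{eq:rep} with $0\le w\le H$. The density there is a product of $M$ one-dimensional densities, whose first three $\delta$-derivatives have bounded $L^1$ norms for $\delta\in I$. Leibniz's rule gives $\|G_\nu'''\|_\infty=O(M^3)$. Taylor's formula gives the standard interpolation inequality
\[
\|u\|_{C^2}\le K_2\big(h^{-2}\|u\|_\infty+h\|u'''\|_\infty\big),\qquad 0<h\le h_0:=\min\{1,D-d\}.
\]
Apply it to $u=G_\nu-g$ with $h=h_0e^{-M/(3K_1)}$.
\end{proof}

For private costs we need one more component. An \emph{$\eta$-gate} is a score whose mean $P_\nu$ is, for every $\nu$, a nonincreasing map $I\to[0,1]$ with $P_\nu(\Delta_l)\ge1-\eta$ and $P_\nu(\Delta_h)\le\eta$.

\begin{lemma}\label{lem:gate}
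Let $0<\eta<1$. An $\eta$-gate exists for every $M\ge2$. One with values in $\{0,1\}$ exists if $M\ge K(\Delta_h-\Delta_l)^{-2}\log(1/\eta)$, where $K$ depends only on $I$.
\end{lemma}
\begin{proof}
Take a continuous nonincreasing function on $[d^2,D^2]$ that equals $1$ up to $\Delta_l^2$ and $0$ from $\Delta_h^2$ on. Its Bernstein polynomials are nonincreasing, have values in $[0,1]$, and converge to it uniformly. Lemma \ref{lem:signed} gives the first claim.

For the second, use \eqref{eq:Y} with $\Delta^2=(\Delta_l^2+\Delta_h^2)/2$, and output $1$ if more than half of the $Y_m$ are negative. By Sheppard's formula, $\Pr(Y_m<0)=\frac12-\frac1\pi\arcsin\varrho$, where $\varrho$ is the correlation of the two factors:
\[
\varrho=\frac{v-\Delta^2}{\sqrt{(v+a)(v+a')}},\qquad v=\delta^2,\quad a=\delta_r^2+\Delta^2,\quad a'=\delta_{r'}^2+\Delta^2.
\]
The derivative of $\varrho$ in $v$ has the sign of $2-\frac{v-\Delta^2}{v+a}-\frac{v-\Delta^2}{v+a'}>0$. So the mean of the output is nonincreasing. At $\Delta_l$ the correlation is negative, at $\Delta_h$ it is positive, and at both $|\varrho|\ge d(\Delta_h-\Delta_l)/(3D^2)$. Hoeffding's inequality finishes the proof.
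\end{proof}

\section{Parameterization}

We now choose the scores and flat payments in the two scenarios. Let
\[
Q(\Delta)=\Pr\big(\mathrm{Binomial}(S-1,F(\Delta))\ge2\big)>0
\]
be the probability that at least two of a worker's peers have $t<\Delta$. The platform uses $F$ only through a positive lower bound $q_0$ on this probability.

Below, $\eps_0\le1/2$ is a small enough positive constant, and $K$ denotes large enough constants. They may depend on $I$, $F$, the costs, $\Delta$ or $\Delta_l$, $q_0$ and the payment cap $H$. They do not depend on $M$, $\eps$, $\nu$ or $\Delta_h$.

\subsection{Complete Information Scenario}

\subsubsection{Parameter Selection}

Fix $0<q_0\le Q(\Delta)$ and $0<\eps\le\eps_0$. For worker $s$, let $y=C_s(\delta)-C_s(\Delta)$ be her cost in excess of the cost at the threshold. Set
\begin{equation}\label{eq:param}
p_s^0=C_s(\Delta),\qquad g_\eps(\delta)=C_s(\Delta)+\frac{y}{q_0}+\eps(e^y-1),
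\end{equation}
and let $\phi_s$ be a $(g_\eps,\Delta,\eps^2)$-score. By Lemma \ref{lem:signed}, this is possible for every $M\ge2$.

\subsubsection{Analysis}

Our main theorem strengthens \cite[Theorem 1]{JSN} from existence to uniqueness.

\begin{theorem}\label{th:main}
With the parameters \eqref{eq:param}, Ariadne forces \eqref{eq:target}. This profile is a BNE, and it is the only one apart from the choice of the probability-zero type $t_s=\Delta$.
\end{theorem}
\begin{proof}
Fix $s$. Since $C_s'<0$, we may use $y$ as her action. Larger $y$ means more effort, and $y=0$ corresponds to $\delta=\Delta$. Write
\begin{equation}\label{eq:h}
G_\nu=C_s(\Delta)+y/q_0+h_\nu(y).
\end{equation}
As a function of $y$, $h_\nu$ and its first two derivatives are within $K\eps^2$ of those of $\eps(e^y-1)$. For small $\eps_0$ we therefore have, for all $\nu$,
\begin{equation}\label{eq:hprop}
h_\nu(0)=0,\qquad \eps/K\le h_\nu'\le K\eps,\qquad \eps/K\le h_\nu''\le K\eps.
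\end{equation}
If fewer than two others participate, her utility is $-y$. If her references have noise levels $\nu$, her expected utility is $(1/q_0-1)y+h_\nu(y)$. Her choice of $y$ affects neither which case occurs nor the distribution of $\nu$.

\emph{First round.} Let $t_s<\Delta$. Since also $\Delta<D_s$, both $y_0$ and $-y_0$ are feasible for some $y_0>0$. Consider the lottery that plays $-y_0$ with probability $\frac12+\tau$ and $y_0$ otherwise. Without references it earns $2\tau y_0$. With references, at $\tau=0$, it earns
\[
\tfrac12\big(h_\nu(y_0)+h_\nu(-y_0)\big)\ge\eps y_0^2/(2K).
\]
Expected utilities are bounded uniformly in $\nu$. So for one sufficiently small $\tau>0$, the lottery has positive expected utility whatever the others do. Thus $\bot$ is deleted for every type below $\Delta$.

\emph{Second round.} Against any remaining profile, at least two others participate with some probability $q\ge Q(\Delta)\ge q_0$. Her expected utility from $y$ is
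\begin{equation}\label{eq:U}
U(y)=(q/q_0-1)\,y+q\,\E_\nu h_\nu(y),
\end{equation}
where $\E_\nu$ averages over the references, given that they exist. By \eqref{eq:hprop}, $U$ is strictly increasing and $U(0)=0$. For $t_s<\Delta$, maximum effort is therefore strictly better than every other action, including $\bot$. For $t_s>\Delta$, every feasible $y$ is negative, so $\bot$ is strictly best. The type $\Delta$ is indifferent between $\delta_s=\Delta$ and $\bot$, and prefers these to her other actions.

Finally, \eqref{eq:U} holds with $q=Q(\Delta)$ when the others follow \eqref{eq:target}. So \eqref{eq:target} is a BNE.
\end{proof}

\begin{remark}\upshape
For linear costs, one task is enough to force \eqref{eq:target}, although without the budget guarantee below. Keep $p^0_s=C_s(\Delta)$, put $a=1/d$, and use
\[
\phi_s=C_s(\Delta)+L\Big(\cos\big(a(2x_1^s-x_1^r-x_1^{r'})\big)-e^{-2a^2\Delta^2}\cos\big(a(x_1^r-x_1^{r'})\big)\Big).
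\]
Its mean is $C_s(\Delta)+Le^{-a^2(\delta_r^2+\delta_{r'}^2)/2}(e^{-2a^2\delta^2}-e^{-2a^2\Delta^2})$, which has negative first and positive second derivative on $I$. For large $L$, the function $h_\nu$ in \eqref{eq:h} vanishes at $0$, and $h_\nu'$ and $h_\nu''$ lie between positive constants. The proof above uses nothing else.
\end{remark}

Next we bound the payments.

\begin{theorem}\label{th:budget}
At the equilibrium of Theorem \ref{th:main}, a participant of type $t$ has expected utility between $0$ and
\[
\big(Q(\Delta)/q_0-1\big)\big(C_s(t)-C_s(\Delta)\big)+K\eps.
\]
In particular, for $M\ge2$ and every $B>B_c^*$, Ariadne is budget feasible with $q_0=Q(\Delta)$ and small enough $\eps$. Suppose further that, for every $s$,
\begin{equation}\label{eq:pos}
C_s(D)>(1-q_0)C_s(\Delta)\qquad\text{and}\qquad H>C_s(\Delta)+\frac{C_s(d)-C_s(\Delta)}{q_0}.
\end{equation}
Then, whenever $M\ge K\log(1/\eps)$, the scores can be chosen so that every realized payment lies in $[0,H]$.
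\end{theorem}
\begin{proof}
The utility bound follows from \eqref{eq:U} with $q=Q(\Delta)$ and from \eqref{eq:hprop}. For $q_0=Q(\Delta)$, the expected total payment is then at most $B_c^*+KS\eps$.

Condition \eqref{eq:pos} says that $0<g_0<H$ on $I$. In particular $p_s^0=g_0(\Delta)\in(0,H)$. For small $\eps_0$ we also have $0<g_{\eps_0}<H$. Apply Lemma \ref{lem:bounded} to $g_0$ and to $g_{\eps_0}$, and average the two scores with weights $1-\eps/\eps_0$ and $\eps/\eps_0$. Since $g_\eps$ is affine in $\eps$, the result is a $(g_\eps,\Delta,Ke^{-M/K})$-score with values in $[0,H]$. Its error is at most $\eps^2$ once $M$ is a large enough multiple of $\log(1/\eps)$.
\end{proof}

We have $1-Q(\Delta)\le S(1-F(\Delta))^{S-2}$. So for a cost function that is positive on $I$, the first inequality in \eqref{eq:pos} holds with $q_0=Q(\Delta)$ once $S$ is large. The next theorem shows that the number of tasks in Theorem \ref{th:budget} has the right order.

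\begin{theorem}\label{th:lower}
Let $M\ge2$ and $C_s(\delta)=c_2-c_1\delta$. Consider any mechanism with nonnegative payments, which may even depend on the ground truth. If \eqref{eq:target} is a BNE, then worker $s$'s expected utility $\mathcal R$, averaged over her type, is at least $e^{-KM}$.
\end{theorem}
\begin{proof}
We may assume $\mathcal R<\infty$. Fix $t_0<t_1<\Delta$ with $F(t_0)>0$. A type can imitate any less able participant. Hence $G-C_s$ is nonnegative and nonincreasing on $[d,\Delta)$, and
\begin{equation}\label{eq:close}
0\le G-C_s\le\mathcal R/F(t_0)\qquad\text{on }[t_0,t_1].
\end{equation}
Put $u_0=t_1^{-2}$ and $u_1=t_0^{-2}$. On $[u_0,u_1]$ define
\[
L(u)=u^{-M/2}G(u^{-1/2}),\qquad L_0(u)=u^{-M/2}C_s(u^{-1/2})=c_2u^{-M/2}-c_1u^{-(M+1)/2}.
\]
Let $k=\lceil2c_2^2/(c_1t_0)^2\rceil M$ and $h=(u_1-u_0)/k$. For a function $f$, write $\mathcal Df=\sum_{j=0}^k(-1)^j\binom kjf(u_0+jh)$. By \eqref{eq:rep} and $w\ge0$,
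\[
\mathcal DL=(2\pi)^{-M/2}\int w(\xi)\,e^{-u_0|\xi|^2/2}\big(1-e^{-h|\xi|^2/2}\big)^k\,d\xi\ge0.
\]
By the mean value theorem for finite differences, there is $u\in[u_0,u_1]$ with
\[
\mathcal DL_0=(-h)^kL_0^{(k)}(u)
=h^ku^{-M/2-k}\prod_{j=0}^{k-1}\Big(\frac M2+j\Big)\cdot
\bigg[c_2-c_1u^{-1/2}\prod_{j=0}^{k-1}\Big(1+\frac1{M+2j}\Big)\bigg].
\]
Since $(1+1/x)^2\ge(x+2)/x$, the second product is at least $\sqrt{(M+2k)/M}\ge2c_2/(c_1t_0)$. Also $u^{-1/2}\ge t_0$, so the bracket is at most $-c_2$. The first product is at least $k!\ge(k/e)^k$. Consequently
\[
c_2u_1^{-M/2}\Big(\frac{u_1-u_0}{eu_1}\Big)^k\le\mathcal D(L-L_0)\le2^ku_0^{-M/2}\frac{\mathcal R}{F(t_0)},
\]
where the last step uses \eqref{eq:close}. As $k$ is a constant multiple of $M$, this gives $\mathcal R\ge e^{-KM}$.
\end{proof}

Taking $\eps=e^{-M/K}$ in Theorem \ref{th:budget} and comparing with Theorem \ref{th:lower} gives the following.

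\begin{corollary}\label{cor:complete}
Fix an instance with linear costs that satisfies \eqref{eq:pos} with $q_0=Q(\Delta)$. As $M\to\infty$, the infimum of the budgets with which payments in $[0,H]$ can force \eqref{eq:target} is
\[
B_c^*+e^{-\Theta(M)}.
\]
The same holds if the cap is removed, the ground truth is revealed, and \eqref{eq:target} need only be a BNE.
\end{corollary}

\subsection{Incomplete Information Scenario}

\subsubsection{Parameter Selection}

Let $J=\overline C(\Delta_l)-\underline C(\Delta_l)\ge0$. The schedule in Lemma \ref{lem:bench} equals $\underline C+J$. This suggests reimbursing the lowest possible cost and adding a bonus of about $J$ for passing a gate. Fix $0<q_0\le Q(\Delta_l)$ and $0<\eps\le\eps_0$, and set
\begin{equation}\label{eq:param2}
p^0=\overline C(\Delta_l)+\eps,\qquad J_\eps=\frac{J+2\eps}{q_0},\qquad
g_\eps(\delta)=p^0-J_\eps+\Big(\frac{\overline c_1}{q_0}+\eps\Big)(\Delta_l-\delta).
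\end{equation}
Every worker has the flat payment $p^0$ and the score $\phi+J_\eps\beta$, where $\phi$ is a $(g_\eps,\Delta_l,\eps^2)$-score and $\beta$ is an $\eps^2$-gate. Both exist for $M\ge2$. They may use the same tasks, since only their means matter.

\subsubsection{Analysis}

\begin{theorem}\label{th:incomplete}
With the parameters \eqref{eq:param2}, Ariadne forces \eqref{eq:target2}. A BNE exists, and at every BNE the expected total payment is at most
\begin{equation}\label{eq:bic}
B_{ic}^*+S\Big[\overline C(\Delta_l)\big(F(\Delta_h)-F(\Delta_l)\big)+\overline c_1D\Big(\frac{Q(\Delta_h)}{q_0}-1\Big)+(1+2D)\eps\Big].
\end{equation}
Suppose further that
\begin{equation}\label{eq:pos2}
\underline C(D)>(1-q_0)\overline C(\Delta_l)\qquad\text{and}\qquad H>\overline C(\Delta_l)+\overline c_1(\Delta_l-d)/q_0.
\end{equation}
Then all payments can be kept in $[0,H]$ whenever $M\ge K(\Delta_h-\Delta_l)^{-2}\log(1/\eps)$.
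\end{theorem}
\begin{proof}
Take $\eps_0$ small enough that $J_\eps\eps<1$. Let $G_\nu$ be the mean of $\phi+J_\eps\beta$. The mean of $\phi$ equals $p^0-J_\eps$ at $\Delta_l$, and its slope lies strictly between $-\overline c_1/q_0-2\eps$ and $-\overline c_1/q_0$. Hence, for every $\nu$:
\begin{enumerate}
\item[(i)] $G_\nu(\Delta_l)\ge p^0-J_\eps\eps^2>\overline C(\Delta_l)$;
\item[(ii)] $G_\nu(\delta)+\overline c_1\delta/q_0$ is strictly decreasing;
\item[(iii)] $G_\nu(\Delta_h)-p^0\le-\overline c_1(\Delta_h-\Delta_l)/q_0-J_\eps(1-\eps^2)$;
\item[(iv)] $G_\nu(\delta)-p^0\le(\overline c_1/q_0+2\eps)\max\{\Delta_l-\delta,0\}$.
\end{enumerate}

\emph{Dominance.} By (i) and $p^0>\overline C(\Delta_l)$, a type with $t_s\le\Delta_l$ earns positive expected utility from $\delta_s=\Delta_l$ whatever the others do. The first round deletes $\bot$ for these types. Against any remaining profile, the expected payment is
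\begin{equation}\label{eq:interim}
G=p^0+q\,(\E_\nu G_\nu-p^0)\qquad\text{for some }q\ge q_0.
\end{equation}
By (ii), $G(\delta)+\overline c_1\delta$ is strictly decreasing. So is $G-C_s$, for every possible cost. By (iii),
\[
G(\Delta_h)\le p^0-\overline c_1(\Delta_h-\Delta_l)-(J+2\eps)+J_\eps\eps^2
=\underline C(\Delta_h)-\eps+J_\eps\eps^2<\underline C(\Delta_h).
\]
The second round therefore deletes every noise level other than $t_s$, and leaves only $\bot$ when $t_s>\Delta_h$.

\emph{Existence.} We use the following case of the theorem of Milgrom and Weber \cite{MW}. A game with finitely many players, finite action sets, independent Euclidean types and bounded measurable payoffs has a mixed equilibrium. Apply it to the game with the two actions ``choose $t_s$'' and ``drop out'', where for $t_s\le\Delta_l$ both actions mean ``choose $t_s$''. After a change on a null set, every type best responds. In this equilibrium \eqref{eq:interim} holds, so the preceding paragraph shows that none of the omitted actions is profitable.

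\emph{Budget.} At any BNE, only types with $t_s\le\Delta_h$ participate, so $q\le Q(\Delta_h)$. Insert (iv) into \eqref{eq:interim} and integrate over the participants to get \eqref{eq:bic}.

\emph{Range.} Condition \eqref{eq:pos2} says that $0<g_0<H-J_0$ on $I$. Choose $H'$ with $\max_Ig_0<H'<H-J_0$. Since $g_\eps$ is affine in $\eps$, the averaging argument of Theorem \ref{th:budget} gives $\phi\in[0,H']$. Lemma \ref{lem:gate} gives $\beta\in\{0,1\}$. For small $\eps_0$, both $H'+J_\eps$ and $p^0$ lie in $[0,H]$.
\end{proof}

\begin{corollary}\label{cor:incomplete}
For every $M\ge2$ and all thresholds $\Delta_l<\Delta_h$, the infimum of the budgets with which \eqref{eq:target2} can be forced is exactly $B_{ic}^*$. If \eqref{eq:pos2} holds with $q_0=Q(\Delta_l)$, then every $B>B_{ic}^*$ suffices with payments in $[0,H]$ once $M$ is large enough.
\end{corollary}
\begin{proof}
Lemma \ref{lem:bench} is the lower bound. Forcing \eqref{eq:target2} with an upper threshold $\Delta_h'\in(\Delta_l,\Delta_h)$ also forces it with $\Delta_h$. With $q_0=Q(\Delta_l)$, the bound \eqref{eq:bic} tends to $B^*_{ic}$ as $\Delta_h'\downarrow\Delta_l$ and $\eps\downarrow0$.
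\end{proof}

\subsection{Summary of Parameterization}

In both scenarios, two tasks let Ariadne force the target with any budget above the lower bound of Lemma \ref{lem:bench}. That bound applies even to mechanisms that have the target as only one of several equilibria, so ruling out the others does not raise the infimal budget. Under \eqref{eq:pos} or \eqref{eq:pos2}, more tasks make the payments nonnegative and bounded as well. With private costs, we do not claim that the entry decisions of types in $(\Delta_l,\Delta_h]$ are unique.

\section{Performance Evaluation}

Our evaluation is analytical. We compare Ariadne with Theseus and then study aggregation accuracy.

\subsection{Baseline Method}

Theseus pays $b_s-\frac{a_s}M\sum_m(x_m^s-x_m^r)^2$, where $r$ is a random other participant. With complete information and linear costs, its parameters satisfy
\[
a_s\ge\frac{c_{s,1}}{2d},\qquad b_s=a_s\big(\Delta^2+A(\Delta)\big)+C_s(\Delta),\qquad\text{where }A(\Delta)=\E[t_s^2\mid t_s\le\Delta].
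\]
The payment of a lone participant is not defined. As in the analysis of \cite{JSN}, we evaluate utilities under Theseus given that a reference worker exists.

\begin{theorem}\label{th:theseus}
For every $S\ge2$, there is an instance with identical linear costs, uniform abilities and parameters as above in which Theseus has a BNE that violates \eqref{eq:target} with positive probability.
\end{theorem}
\begin{proof}
Let $F$ be uniform on $[1,3]$, and take $D_s=4$, $C_s(\delta)=10-2\delta$ and $a_s=1$. Then $A(1+u)=1+u+u^2/3$. A participant whose reference has expected variance $V$ has utility
\[
(\Delta-1)^2+A(\Delta)-(\delta-1)^2-V,
\]
which is strictly decreasing in $\delta\ge1$.

For $0<u\le\frac12$, let worker $1$ enter when $t_1\le1+2u$, and let the others enter when $t_s\le1+u$, all at maximum effort. Worker $1$ faces $V=A(1+u)$. Any other worker faces $V=A(1+u)+\omega(u)(u+u^2)$, where $\omega(u)$ is the probability that her reference is worker $1$, given that she has one. The function $\omega$ is continuous. It lies in $[1/(S-1),1]$, because worker $1$ is the peer most likely to enter.

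The two marginal types have equal utility exactly when $3u=\omega(u)(1+u)$. The left side is smaller than the right near $0$ and at least as large at $\frac12$, so a solution $u$ exists. Now choose $\Delta\in(1+u,1+2u)$ with
\[
(\Delta-1)^2+A(\Delta)=4u^2+A(1+u),
\]
which the intermediate value theorem allows. Both marginal types then have utility zero, so the profile is a BNE. In it, worker $1$ enters on an interval of types above $\Delta$, and the others stay out on an interval below $\Delta$.
\end{proof}

Theseus is also more expensive at its intended equilibrium. For every $M$, it leaves a type $t<\Delta$ the surplus
\[
a_s(\Delta^2-t^2)-c_{s,1}(\Delta-t)\ge\frac{c_{s,1}}{2d}(\Delta-t)(\Delta+t-2d)>0.
\]
With private costs, the conditions of \cite[Section 6.2]{JSN} imply $a_s\ge J/(\Delta_h^2-\Delta_l^2)$ and
\[
B\ge SJ\,\frac{\Delta_l^2-d^2}{\Delta_h^2-\Delta_l^2}.
\]
For $J>0$ this diverges as $\Delta_h\downarrow\Delta_l$, whereas $B_{ic}^*$ does not depend on $\Delta_h$.

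\subsection{Aggregation Accuracy}

The approximation guarantee of \cite[Theorem 5]{JSN} concerns the surrogate objective $\sum_{s\in\mathcal S'}\delta_s$, and its hypothesis requires a ratio larger than $S$. We can treat the error itself. Suppose all workers have the same known linear cost $C$, and
\begin{equation}\label{eq:eff}
0<\Delta^2C(\Delta)\le D^2C(D).
\end{equation}
This says that a unit of precision $\delta^{-2}$ costs no more at the threshold than at the largest noise level. Put
\[
\Lambda=S\int_d^\Delta t^{-2}\,dF(t),\qquad \alpha^*=\sqrt{2/(\pi\Lambda)}.
\]

\begin{theorem}\label{th:accuracy}
Fix $I$, $F$, $C$ and $\Delta$ satisfying \eqref{eq:eff}, and fix $0<\theta<1$. Let $S,M\to\infty$.
\begin{enumerate}
\item[(a)] Ariadne, with nonnegative bounded payments and budget $(1+o(1))B_c^*$, can be paired with a weighted aggregation whose error probability at level $(1+\theta)\alpha^*$ tends to $0$, uniformly in the ground truth.
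\item[(b)] Take any BNE of any mechanism with budget $(1+o(1))B_c^*$. Every aggregation rule, even one that is told the noise levels, has worst-case error probability over the ground truth tending to $1$ at level $(1-\theta)\alpha^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix $H>C(d)$. For every fixed $q_0<1$ close to $1$ and every small fixed $\eps$, Theorem \ref{th:budget} applies for all large $S$ and $M$. Letting $q_0\to1$ and $\eps\to0$ slowly enough gives the budget claim. At least three workers participate with probability tending to $1$.

Split the tasks into two halves. On one half, average $(x_m^s-x_m^r)(x_m^s-x_m^{r'})$ and project the result onto $[d^2,D^2]$. Use its reciprocal as $w_s$ in \eqref{eq:agg} on the other half, and vice versa. Each product has mean $t_s^2$ and bounded variance, so $\E|w_s-t_s^{-2}|=O(M^{-1/2})$ given the types. By Markov's inequality and the law of large numbers, both $\sum_{\mathcal S'}w_s/\Lambda$ and $\sum_{\mathcal S'}w_s^2t_s^2/\Lambda$ tend to $1$ in probability.

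Given the types and the weights used on one half, the errors on that half are independent centered Gaussians. Their variance is $\sum w_s^2t_s^2/(\sum w_s)^2$, which is $(1+o(1))/\Lambda$ in probability. The mean absolute error divided by $\alpha^*$ therefore tends to $1$ in probability. Its distribution does not depend on the ground truth.

(b) Let $\lambda=1/(\Delta^2C(\Delta))$ and $\chi(\delta)=\delta^{-2}-\lambda C(\delta)$. The function $\chi$ is convex, with $\chi(\Delta)=0\ge\chi(D)$. It is thus nonincreasing on $[d,\Delta]$ and nonpositive on $[\Delta,D]$. Setting $\chi(\bot)=0$, every feasible action satisfies $\chi(\delta_s)\le\chi(t_s)\mathbf 1\{t_s<\Delta\}$.

By individual rationality, the expected total cost is at most the budget $B$. So the total precision $T=\sum_{s\in\mathcal S'}\delta_s^{-2}$ satisfies
\[
\E T\le\Lambda+\lambda(B-B_c^*)=(1+o(1))\Lambda.
\]
Workers act independently, so $\operatorname{Var}T\le Sd^{-4}$. Hence $T+1\le(1+o(1))\Lambda$ with probability tending to $1$.

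Keep the strategies fixed and draw the ground truth from the standard normal distribution on $\mathbb R^M$. Given the data and the noise levels, its coordinates are independent Gaussians of variance $1/(T+1)$. By Anderson's inequality \cite{Anderson}, a centered Gaussian measure gives no more mass to a translate of a symmetric convex set than to the set itself. Apply this to $\ell_1$ balls. Any rule then has mean absolute error below $(1-\theta)\alpha^*$ with probability at most
\[
\Pr\Big(\frac1M\sum_{m=1}^M|Z_m|\le(1-\theta)\alpha^*\sqrt{T+1}\Big),
\]
where the $Z_m$ are independent standard normals. This tends to $0$ because $\E|Z_m|=\sqrt{2/\pi}$. The worst-case error probability is at least its average under the prior.
\end{proof}

\section{Conclusion}

The threshold behavior that Theseus supports as one equilibrium can be made the only equilibrium, with a budget arbitrarily close to the sensing cost. For linear costs that satisfy \eqref{eq:pos}, requiring nonnegative payments adds $e^{-\Theta(M)}$ to that budget. We have not optimized the constants, and the exact exponent remains open. As in \cite{JSN}, the budget holds in expectation, and each worker chooses one Gaussian noise level, submits what she measures and sends no other message. Our guarantees and our lower bounds are for that model; they do not cover falsified data or menus of contracts.

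\end{document}
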